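# Which Speedup Functions Allow Online Scheduling? A Classification for Mean Slowdown and Mean Flow Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A parallelizable job runs faster on more servers, at a rate given by a concave speedup function $s$. For $s(k)=k^p$, the heSRPT policy minimizes mean slowdown or mean flow time when all jobs are present at time 0. We ask which speedup functions allow an online policy to stay within a constant factor of optimal when jobs arrive over time.

We answer this for every continuous, nondecreasing, concave $s$ with $s(0)=0$. We assume that all jobs share $s$, that the $N$ servers are continuously divisible, that sizes are known on arrival, and that the policy gets no extra speed. Let $p(s)=\sup_k ks'(k)/s(k)$. For mean flow time, a constant-competitive policy exists if and only if $p(s)<1$ or $s$ is linear. For mean slowdown, one exists if and only if $p(s)<1$ or $s$ is linear near zero. The policies are deterministic, and the impossibility results hold for randomized policies.

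When $p(s)=1$, we also determine the optimal competitive ratio for mean slowdown up to a factor of 32. It is $s(N)/s(k_0)$, where $[0,k_0]$ is the range on which $s$ is linear. In particular, Amdahl's law on real-valued allocations admits no constant-competitive policy for either metric.

## 1 Introduction

A scheduler of parallelizable jobs has two conflicting aims. It wants to finish short jobs quickly, which calls for concentrating servers. It also wants high throughput, which calls for spreading them out. Berg, Vesilo and Harchol-Balter [4] resolved this conflict exactly for a batch of jobs with speedup function $k^p$. Their policy is called heSRPT. For jobs that arrive over time, they proposed a heuristic and left the theory open.

They chose $k^p$ because it fits measurements and is tractable, and they mention Amdahl's law as an alternative. In the online problem this choice turns out to be decisive. This paper determines, for each individual speedup function, whether any online policy has a constant competitive ratio.

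### Our Model

We use the model of [4] with release times added. There are $N$ servers, forming one divisible resource. Job $j$ arrives at time $r_j$ with size $x_j>0$ and weight $w_j>0$, both revealed on arrival. A policy gives each unfinished job a share $\theta_j(t)\ge0$ of the system, with $\sum_j\theta_j(t)\le1$. The job is then processed at rate $s(\theta_j(t)N)$.

All jobs have the same *speedup function* $s:[0,N]\to[0,\infty)$. It is continuous, nondecreasing and concave, with $s(0)=0<s(N)$. The policy knows $s$.

The flow time $F_j$ of job $j$ is its completion time minus $r_j$. The *weighted flow time* is $\sum_jw_jF_j$. Up to division by the number of jobs, $w_j=1$ gives *mean flow time* and $w_j=s(N)/x_j$ gives *mean slowdown*.

A possibly randomized online policy is *$K$-competitive* if its expected cost on every fixed finite instance is at most $K$ times the offline optimum, OPT. It is *constant-competitive* if this holds for some finite $K$, which may depend on $s$ and $N$.

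Our results use two parameters of $s$. The first is its *elasticity*,
$$p(s)=\sup_{0<k<N}\frac{k\,s'(k)}{s(k)}\le1,$$
where derivatives are taken from the right. Equivalently, $p(s)$ is the least $p$ for which $s(k)/k^p$ is nonincreasing. For the second, let $k_0$ be the largest $k$ such that $s$ is linear on $[0,k]$, and put
$$\sigma(s)=\frac{s(N)}{s(k_0)}\in[1,\infty].$$
This is the smallest slowdown a job can have while using its servers with full efficiency. Note that $k_0>0$ implies $p(s)=1$.

### Why the Answer is Counter-intuitive

Take $N=10{,}000$ and consider mean slowdown. If jobs are sequential, or perfectly parallel, then SRPT is competitive with a small absolute constant [14]. If $s(k)=\sqrt k$, Theorem 1 gives a 3-competitive policy.

Now take $s(k)=\min(k,\sqrt k)$. This function lies between the two extremes, and it differs from $\sqrt k$ only on allocations of less than one server. Yet Theorem 2 shows that no policy is better than 100-competitive.

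### Why Proving Impossibility is Hard

The usual lower bound for flow time lures the policy into a backlog and then releases a stream of small jobs that saturates the system [10]. This works when there is a maximum throughput and the offline schedule attains it.

If $s$ is strictly concave, there is no such maximum. Throughput rises with the number of jobs sharing the system, so a policy that falls behind becomes faster than its adversary. It can then work off its backlog during the stream. For flow time, we need instances on which this extra throughput is expensive to obtain.

### Contributions

- In Section 4.2 we give a $\frac{1+p}{1-p}$-competitive policy for arbitrary weights when $p=p(s)<1$. This is the easy direction of the classification.
- In Section 4.3 we show that when $p(s)=1$, the optimal ratio for mean slowdown is $\Theta(\sigma(s))$, with absolute constants.
- In Sections 4.4–4.6 we show that no nonlinear $s$ with $p(s)=1$ admits a constant-competitive policy for mean flow time. The proof replaces saturating streams by recursive instances that we call *walls*.

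## 2 Prior Work

For batches, heSRPT [4] was extended to general concave speedup functions by Li, Ju, Eryilmaz and Shroff [11]. With stochastic arrivals, equal sharing is optimal for unknown exponential sizes [3], and mean-field optimal policies are known [12]. These results do not bound competitive ratios.

The closest positive result is by Vaze and Nair [16]. They give a constant-competitive policy for flow time when $s(k)=k^p$. For linear $s$, SRPT minimizes flow time [15]. For slowdown, SRPT is constant-competitive on one machine and on identical machines [14].

The closest negative results concern two specific speedup functions. Leonardi and Raz [10] treat identical machines, that is, $s(k)=\min(k,1)$. Im, Moseley, Pruhs and Torng [8] treat $s(k)=\min(k,k^p)$. In both cases the optimal ratio for flow time is logarithmic in the ratio of job sizes. Both functions are linear near zero, so both have an attained maximum throughput. For arbitrary weights on one machine, Bansal and Chan [2] ruled out deterministic constant-competitive policies, and Lindermayr [13] ruled out randomized ones.

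With extra speed, constant ratios are known for very general speedup functions [6, 7, 9]. Our results identify the common speedup functions for which extra speed is unnecessary.

We borrow several ideas. Theorem 1 combines the proportional reallocation of [4] with the marginal-cost analysis of Anand, Garg and Kumar [1]. The upper bound in Theorem 2 adapts the volume arguments of [5, 10, 14]. The dilemma in Section 4.5 descends from [10], and recursion over time scales also appears in [2, 13].

## 3 Overview of Our Results

We begin with the case in which returns diminish at every scale.

**Theorem 1 (Bounded Elasticity).** *If $p=p(s)<1$, there is a deterministic policy that is $\frac{1+p}{1-p}$-competitive for weighted flow time with arbitrary weights.*

When $p(s)=1$, there are congestion levels at which holding more jobs yields almost no extra throughput. An adversary can use such a level to make an early inefficiency persist for a very long time. For slowdown, this forces the policy to be almost fully efficient even when it is not congested.

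**Theorem 2 (Mean Slowdown).** *Let $p(s)=1$. No randomized policy is $K$-competitive for mean slowdown with $K<\sigma(s)$. If $\sigma(s)<\infty$, there is a deterministic $32\sigma(s)$-competitive policy.*

The lower bound relies on large jobs having small weights. With equal weights a different construction is needed, and the conclusion is stronger.

**Theorem 3 (Mean Flow Time).** *If $p(s)=1$ and $s$ is not linear, no randomized policy is constant-competitive for mean flow time.*

These theorems cover all cases except linear $s$, where the system is a single machine. There SRPT is optimal for mean flow time [15], and no randomized policy is constant-competitive for arbitrary weights [13, Theorem 1.1]. We obtain the following.

**Corollary 4 (Classification).** *A constant-competitive policy exists*

1. *for mean slowdown if and only if $p(s)<1$ or $k_0>0$;*
2. *for mean flow time if and only if $p(s)<1$ or $k_0=N$;*
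3. *for arbitrary weights if and only if $p(s)<1$.*

*The conditions are the same for deterministic and randomized policies.*

## 4 Classifying Speedup Functions

In this section and the appendices we choose units so that $N=1$ and $s(1)=1$. Then $s(\theta)\ge\theta$, and the slowdown weight of job $j$ is $1/x_j$. The *server time* used by job $j$ is $\int\theta_j(t)\,dt$, which is at most $x_j$.

### 4.1 The Throughput Function

For real $u\ge1$, define
$$T(u)=u\,s(1/u),\qquad \eta(u)=\frac{u\,T'(u)}{T(u)}.$$
Thus $T(u)$ is the total work rate when $u$ jobs share the system equally. It is continuous, nondecreasing and concave.

The function $s(\theta)/\theta^p$ is nonincreasing exactly when $T(u)/u^{1-p}$ is nondecreasing. Also, $T'/T$ is nonincreasing. Hence
$$\inf_{u\ge1}\eta(u)=1-p(s),\qquad \eta(cu)\le c\,\eta(u)\quad(c\ge1).\tag{1}$$

Call $e$ a *relative slope at $m$* if $eT(m)/m$ is a supergradient of $T$ at $m$. For example, $\eta(m)$ is one. Evaluating the supporting line at $u=1/\theta$ gives
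$$\frac{s(\theta)}{T(m)}\le(1-e)\,\theta+\frac em\qquad(0\le\theta\le1).\tag{2}$$

### 4.2 A Policy for Bounded Elasticity

**Proof of Theorem 1.** The policy follows a *plan*. A plan is a piecewise constant allocation for the future, together with planned completion times by which the jobs receive enough work. A job that finishes early leaves its share unused.

Suppose job $j$ arrives. For $t\ge r_j$, let $W(t)$ be the weight of the earlier jobs whose planned completion time exceeds $t$. Choose $d>r_j$ and $\varphi:[r_j,d)\to[0,1]$ with $\int s(\varphi)\ge x_j$ so as to minimize
$$p\int W\varphi+(1+p)\,w_j(d-r_j).\tag{3}$$
By concavity, $\varphi$ can be taken constant on each step of $W$. The minimum is then attained by compactness.

Insert job $j$ into the plan with share $\varphi$. At each instant, divide all shares by $1+\varphi$ and stretch time by $(1+\varphi)^p$. The shares now sum to at most 1. No job loses work, because
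$$(1+\varphi)^p\,s\big(\theta/(1+\varphi)\big)\ge s(\theta).$$
Since $(1+\varphi)^p\le1+p\varphi$, the planned weighted flow time rises by at most (3).

Planned completion times only increase. So $W\le\widehat W$, where $\widehat W(t)$ is the weight of the jobs released by $t$ whose final planned completion time exceeds $t$. One candidate in (3) is the allocation $\theta_j^*$ of job $j$ in any offline schedule, with flow time $F_j^*$. Summing over jobs gives
$$\int\widehat W\le p\int\widehat W\sum_j\theta_j^*+(1+p)\sum_jw_jF_j^*\le p\int\widehat W+(1+p)\sum_jw_jF_j^*.$$
The cost of the policy is at most $\int\widehat W$, and the theorem follows. ∎

### 4.3 The Optimal Ratio for Mean Slowdown

**Proof of Theorem 2.** The upper bound is proved in Appendix A. For the lower bound, suppose that a randomized policy is $K$-competitive, where $1\le K<\sigma(s)$. We build two instances with a common beginning. The first forces the policy to waste server time on small jobs, and the second punishes that waste.

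*Constants.* Fix $K'\in(K,\sigma(s))$ and $\theta_1$ with $s(\theta_1)=1/K'$. Let $\alpha+\beta\theta$ be a supporting line of $s$ at $\theta_1$. Then $\alpha\ge0$, and $\beta>0$ because $s(\theta_1)<s(1)$.

Fix an integer $m>1/\theta_1$. A job of size 1 uses server time $a_1=K'\theta_1$ at share $\theta_1$, and $a_2=1/T(m)\le1$ at share $1/m$. Since $\theta_1>k_0$, the function $s$ is not linear on $[0,\theta_1]$. Concavity then gives $\gamma:=a_1-a_2>0$.

Choose the following, in order:

- an integer $B$ with $\gamma B/2-2>2K$;
- $\omega_0>0$ with $\omega_0<1/(2m)$, $\ \omega_0\le\beta/K'$ and $K(1+3B\omega_0)\le K'$;
- $Q=\lceil2B^2+4mB/\omega_0\rceil$;
- an integer $n$ with $\eta(n)\le1/\big((B+Q)(2B+Q)\big)$, which exists by (1).

For a positive multiple $M$ of $m$, put
$$\tau=(2-a_2)M/B,\qquad \omega=\frac{n}{\tau\,s(1/n)}.$$
A *batch* consists of $n$ jobs of size $\tau s(1/n)$. It has weight $\omega$ and takes time $\tau$ under equal sharing. We have $M\le B\tau\le2M$ and $\omega\ge1/\tau$. In particular, $M=m$ gives $\omega>\omega_0$.

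Let $M$ be the least multiple of $m$ with $\omega\le\omega_0$. Since $\omega$ is proportional to $1/M$, we have $\omega\ge\omega_0/2$. Also $\tau\ge1/\omega\ge K'/\beta$.

*The instances.* Instance $\mathcal I_1$ releases $B$ batches at time 0, and a job of size 1 at each time $0,1,\dots,M-1$. Instance $\mathcal I_2$ adds a batch at each time $2M+i\tau$, for $0\le i<Q$.

On $\mathcal I_1$, run each unit job on arrival and the batches afterwards. All jobs finish by time $3M$, so
$$\mathrm{OPT}(\mathcal I_1)\le M(1+3B\omega).$$

On $\mathcal I_2$, split the unit jobs into consecutive groups of $m$. Start the $i$th group at time $im$ with equal shares. It takes time $ma_2\le m$. The rest of $[0,2M]$ has length $B\tau$, which suffices for the initial batches. Run each later batch on arrival. Then
$$\mathrm{OPT}(\mathcal I_2)\le2mM+2MB\omega+Q\tau\omega\le\Big(\frac{4mB}{\omega_0}+2B^2+Q\Big)\tau\omega\le2Q\tau\omega.\tag{4}$$

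*The policy on $\mathcal I_1$.* Let $F$ be the total flow time of the unit jobs. Competitiveness gives $\mathbb EF\le K'M$. Let $Y$ be the number of unit jobs unfinished at time $2M$. Then $F\ge MY$, so $\mathbb EY\le K'$.

Let $A$ be the server time given to unit jobs before $2M$. The supporting line gives $M-Y\le\alpha F+\beta A$. Since $1-\alpha K'=\beta a_1$,
$$\mathbb EA\ge a_1M-K'/\beta\ge a_1M-\tau.\tag{5}$$

*The policy on $\mathcal I_2$.* The instances agree before time $2M$, so (5) still holds. Measure batch work in units of $T(n)$, so that a batch contains work $\tau$.

Fix $t\in[2M,2M+Q\tau)$. The batch work released by time $t$ is at least $B\tau+t-2M=t-a_2M$. There are $(B+Q)n$ batch jobs in all, and $t\le(2B+Q)\tau$. By (2), the batch work done by time $t$ is therefore at most
$$t-A+\eta(n)(B+Q)\,t\le t-A+\tau.$$
So at least $A-a_2M-\tau$ batch work remains. The unfinished weight is at least $\omega/\tau$ times this amount. Integrating over $t$ and using (5), the expected cost is at least
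$$Q\omega(\gamma M-2\tau)\ge Q\tau\omega(\gamma B/2-2)>2KQ\tau\omega.$$
By (4), this contradicts $K$-competitiveness. ∎

### 4.4 Walls

For the rest of Section 4, all weights are 1, $p(s)=1$, and $s$ is not linear. Fix a target ratio $K\ge1$.

A *block* of length $L$ is a random instance with finitely many realizations. Each realization has its releases in $[0,L)$ and comes with a *reference schedule* that finishes by time $L$. Let $R$ be the total flow time of that schedule.

For a deterministic online policy, let $F$ be its total flow time and $\Theta(t)$ the total share it allocates. Its *idle time* and *overflow* are
$$I=\int_0^L(1-\Theta),\qquad O=\int_L^\infty\Theta.$$

**Definition 5.** Let $\Pi>0$. A block is a *$(\Pi,u)$-wall* if every deterministic online policy satisfies
$$\mathbb E[F-KR-\Pi I]\ge uL.$$
It is a *weak $(\Pi,u)$-wall* if this holds with $I-O$ in place of $I$.

Inside a larger instance, a wall acts as if it charged the price $\Pi$ for server time diverted to other jobs. We will use three simple facts.

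- The empty block is a $(\Pi,-\Pi)$-wall.
- Scaling all times and sizes by a common factor preserves $(\Pi,u)$, so a wall can be given any length.
- Suppose an independent copy of a block is placed inside a larger random instance. Conditional on all other randomness, the policy's allocations to that copy form an online policy for it. The defining inequality therefore still applies, with $F$ and $\Theta$ counting only the copy's own jobs.

Our goal is a wall with $u>0$. The next lemma lets us ignore overflow.

**Lemma 6 (Repetition).** *If a weak $(\Pi,u)$-wall exists, then a $(\Pi',u')$-wall exists for all $0<\Pi'<\Pi$ and $u'<u$.*

**Proof.** Concatenate $b$ independent copies of the weak wall. For any block, $I-O$ equals its length minus the server time used by its jobs. This quantity is additive, so the concatenation is a weak $(\Pi,u)$-wall of length $bL$.

Let $\bar x$ bound the total size of one copy. Fix $\xi>0$ and put $b_0=\lceil\Pi\bar x/(\xi L)\rceil$. A job outside the last $b_0$ copies that is unfinished at time $bL$ has flow time at least $\Pi\bar x/\xi$, and it uses server time at most $\bar x$. The last $b_0$ copies use server time at most $b_0\bar x$. Hence $\Pi O\le\xi F+\Pi b_0\bar x$, and
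$$(1+\xi)\,\mathbb EF-\Pi\,\mathbb EI\ge K\,\mathbb ER+ubL-\Pi b_0\bar x.$$
Divide by $(1+\xi)bL$, and note that $\mathbb ER/(bL)$ does not depend on $b$. Taking $\xi$ small and then $b$ large proves the lemma. ∎

### 4.5 Adding One Level

We now build a better wall from a given one, at a slightly lower price.

Since $s$ is not linear, $T$ is not constant. So we can fix $n_0\in(1,2]$ with $\eta(n_0)>0$. We need a congestion level at which holding fewer jobs loses throughput, while holding more gains only a comparable amount.

**Lemma 7 (Operating Point).** *For every $0<\varepsilon<\eta(n_0)$ and $\Gamma>1$, there is a real $n\ge n_0$ such that $\varepsilon$ is a relative slope at $n$ and $\eta\le\varepsilon$ on $[n,\Gamma n]$.*

**Proof.** See Appendix B. ∎

Let $c_0=(1-1/n_0)/4$. For $\kappa\ge2$, define
$$G=4\kappa^2,\qquad H=7(1+\ln G),\qquad \Lambda_1=4\kappa H,\qquad \Lambda_2=4\kappa^2H,\qquad\Lambda=\Lambda_1+\Lambda_2.$$
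Since $H=O(\log\kappa)$, we can fix $\kappa$ so large that
$$5K\kappa H\le c_0\kappa^2/4.\tag{6}$$

None of these constants depends on $\varepsilon$. Put $\rho=G^\varepsilon/(1-\varepsilon)$. As $\varepsilon\to0$, we have $\rho^5-\rho^{-1}=6\varepsilon(1+\ln G)+O(\varepsilon^2)$. Take $\varepsilon<\eta(n_0)$ small enough that
$$\rho^5-\rho^{-1}\le\varepsilon H.\tag{7}$$

Let $n$ be given by Lemma 7 with $\Gamma=G\kappa/c_0$, and set
$$n_1=\max(1,\lfloor n/2\rfloor),\qquad n_2=\lceil\kappa n\rceil,\qquad\delta=n_1/n,\qquad L=\Lambda+2-\delta.$$
Then $1/4\le\delta\le1/n_0$, so $\delta(1-\delta)\ge c_0$.

**Lemma 8 (One Level).** *Suppose that $\kappa^2n/\varepsilon\le\Pi$ and $\rho^6\Pi\le2\kappa^2n/\varepsilon$. If a $(\rho^6\Pi,u)$-wall exists, then a weak $(\Pi,u')$-wall exists with*
$$u'L=u\Lambda+c_0\kappa^2n/4.$$

**Proof.** *The block.* At time 0, release $n_1$ *background jobs* of size $s(1/n)$. Also release a *first batch* of $n_2$ jobs of size $(1-\delta)s(1/n_2)$.

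Take two independent copies of the given wall, a *short wall* of length $\Lambda_1$ and a *long wall* of length $\Lambda_2$. An independent fair coin determines the timeline below, read from top to bottom. The table also defines a price $\mu(t)$, used only in the analysis.

| Interval | Heads: length, price | Tails: length, price |
|---|---|---|
| first slot | $1-\delta$, $\ \rho\Pi$ | $1-\delta$, $\ \rho\Pi$ |
| gap | $\delta$, $\ \Pi$ | absent |
| short wall | $\Lambda_1$, $\ \rho^6\Pi$ | $\Lambda_1$, $\ \rho^6\Pi$ |
| second slot | $1-\delta$, $\ \rho\Pi$ | $1$, $\ \Pi$ |
| long wall | $\Lambda_2$, $\ \rho^6\Pi$ | $\Lambda_2$, $\ \rho^6\Pi$ |

Both timelines have length $L$. After time $L$ the price is $\Pi$.

A *second batch* of $n_2$ jobs arrives at the start of the second slot. Its jobs have size $(1-\delta)s(1/n_2)$ on heads and $s((1-\delta)/n_2)$ on tails. We call the background jobs and the two batches the *new jobs*.

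*The reference schedule.* Each wall uses its own reference schedule.

On heads, run each background job at share $1/n$ during $[0,1)$, and divide the remaining share $1-\delta$ equally among the first batch. This completes the batch, since $s((1-\delta)/n_2)\ge(1-\delta)s(1/n_2)$. The second batch shares the system equally in its slot.

On tails, the first batch shares the system equally in the first slot. In the second slot, run each background job at share $1/n$ and divide the rest equally among the second batch.

In both cases, the total flow time of the new jobs is
$$R_{\rm new}\le2n_2+n_1(2+\Lambda_1)\le5\kappa Hn.\tag{8}$$

*Reduction to single jobs.* Fix a deterministic online policy. We may assume that it finishes all jobs, since otherwise $F=\infty$. Define the *charge* of a new job $j$ as
$$C_j=F_j+\int\mu\,\theta_j.$$
Let $Z$ be the integral of $\mu$ over the slots and the gap. Let $I_1,I_2$ be the idle times of the two walls, each computed from its own jobs alone.

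We have $\Pi(1-\Theta)\le\mu(1-\Theta)$ on $[0,L)$, and $\mu=\Pi$ afterwards. Therefore
$$\Pi(I-O)\le Z+\rho^6\Pi(I_1+I_2)-\sum_{j\text{ new}}\int\mu\,\theta_j.$$
Applying the wall inequality to both walls gives
$$\mathbb E[F-KR-\Pi(I-O)]\ge u\Lambda+\mathbb E\Big[\sum_{j\text{ new}}C_j-Z\Big]-K\,\mathbb ER_{\rm new}.\tag{9}$$
By (6) and (8), it suffices to show that the middle term is at least $c_0\kappa^2n/2$.

*Two pointwise bounds.* Attach a number $m$ and a relative slope $e\le\varepsilon$ at $m$ to each new job:

- for a background job, $m=n$ and $e=\varepsilon$;
- for a second-batch job on tails, $m=n_2/(1-\delta)$ and $e=\eta(m)$;
- for any other batch job, $m=n_2$ and $e=\eta(m)$.

In all cases $[m,Gm]\subseteq[n,\Gamma n]$. Measure the job's work in units of $T(m)$, so that its rate is $y=s(\theta)/T(m)$. Its size is then $X=1/n$ for a background job and $X=(1-\delta)/n_2$ for every batch job.

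Inequality (2) at $m$ gives
$$\mu\theta\ge\frac{\mu}{1-e}\Big(y-\frac em\Big).\tag{10}$$
Since $\eta\le\varepsilon$ on $[m,Gm]$, we have $T(Gm)\le G^\varepsilon T(m)$. So (2) at $Gm$ gives $y\le G^\varepsilon\big(\theta+\varepsilon/(Gm)\big)$. All prices are at most $2\kappa^2n/\varepsilon$, so $\mu\varepsilon/(Gm)\le1/2$. Hence
$$\mu\theta+\frac12\ge\mu G^{-\varepsilon}y=\frac{\mu\,y}{\rho(1-\varepsilon)}\ge\frac{\mu\,y}{\rho}.\tag{11}$$

A job accrues charge at rate $\mu\theta+1$ while it is unfinished. This has two consequences.

**(a)** Suppose that during the job's life the price equals $\mu_0$ for at most $t_0$ time, and is otherwise at least $\rho\mu_0$. Use (10) at price $\mu_0$ and (11) elsewhere. This gives
$$C_j\ge\mu_0\,\frac{X-e\,t_0/m}{1-e}.$$
If $t_0/m=X$, the right side equals $\mu_0X$.

**(b)** Suppose that the job has remaining work $z$ at some moment, and afterwards stays unfinished through a whole wall of length $\Lambda_i$. By (11), its charge from that moment on is at least $\Pi z/\rho+\Lambda_i/2$. By (7), $\Pi(\rho^5-\rho^{-1})\le2\kappa^2nH$. So this charge is at least $\rho^5\Pi z$ whenever $\Lambda_i\ge4\kappa^2nHz$.

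The last condition holds for any new job and the long wall, since $z\le1/n$. It also holds for a batch job and the short wall, since $z\le1/(\kappa n)$.

*The second batch.* Apply (a) if the job finishes by time $L$, and (b) otherwise. This gives $C_j\ge\rho\Pi X$ on heads and $C_j\ge\Pi X$ on tails.

*The background jobs.* A job that finishes after $L$ has $C_j\ge\rho^5\Pi/n\ge(1+\varepsilon)\Pi/n$ by (b). Otherwise apply (a) with $\mu_0=\Pi$, taking $t_0=\delta$ on heads and $t_0=1$ on tails. In all cases,
$$C_j\ge\frac\Pi n\big(1+\varepsilon(1-\delta)\big)\ \text{ on heads},\qquad C_j\ge\frac\Pi n\ \text{ on tails}.$$

*The first batch.* Let $z$ be the job's remaining work at time $1-\delta$. Because the policy is online, $z$ does not depend on the coin. By (10), the charge in the first slot is at least
$$\frac{\rho\Pi}{1-e}(X-z-eX)\ge\rho\Pi X-\rho^2\Pi z.$$
On heads, the later charge is at least $\Pi z/\rho$ by (11). On tails, it is at least $\rho^5\Pi z$. This follows from (11) if the job finishes within the short wall, and from (b) if it does not. Since $(\rho^{-1}+\rho^5)/2\ge\rho^2$, we get $\mathbb EC_j\ge\rho\Pi X$.

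*Summing the charges.* In expectation, the first batch pays at least $\rho\Pi(1-\delta)$, which is the contribution of the first slot to $Z$.

On tails, the second batch and the background jobs pay at least $\Pi(1-\delta)+\Pi\delta$. This covers the second slot.

On heads, the second batch covers the second slot. The background jobs cover the gap, with $\Pi\varepsilon\delta(1-\delta)$ to spare. Thus
$$\mathbb E\Big[\sum_{j\text{ new}}C_j-Z\Big]\ge\tfrac12\,\Pi\varepsilon\,\delta(1-\delta)\ge c_0\kappa^2n/2,$$
as required in (9). ∎

### 4.6 The Lower Bound for Mean Flow Time

**Proof of Theorem 3.** Let
$$D=\lceil\varepsilon^{-1/2}\rceil,\qquad\Pi_i=\frac{2\kappa^2n}{\varepsilon}\,\rho^{-7i}.$$
Since $\rho=1+O(\varepsilon)$, we have $\rho^{7D}\le2$ for small $\varepsilon$. All prices $\Pi_0,\dots,\Pi_D$ then lie in $[\kappa^2n/\varepsilon,\,2\kappa^2n/\varepsilon]$.

Start from the empty block, which is a $(\Pi_0,u_0)$-wall with $u_0=-\Pi_0$. Given a $(\Pi_i,u_i)$-wall with $i<D$, apply Lemma 8 with $\Pi=\Pi_i/\rho^6$, and then Lemma 6. We obtain a $(\Pi_{i+1},u_{i+1})$-wall with
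$$u_{i+1}=\frac{\Lambda u_i+c_0\kappa^2n/8}{L}.$$
Since $\Lambda+1\le L\le\Lambda+2$,
$$\frac{u_D}{\kappa^2n}\ge\frac{c_0}{8(\Lambda+2)}-\frac2\varepsilon\Big(\frac{\Lambda}{\Lambda+1}\Big)^{D}.$$
The constants $c_0$ and $\Lambda$ do not depend on $\varepsilon$, so the right side is positive for small $\varepsilon$.

On the resulting wall, every deterministic policy has $\mathbb EF>K\,\mathbb ER\ge K\,\mathbb E[\mathrm{OPT}]$. Averaging over a policy's internal randomness shows that no randomized policy is $K$-competitive. Since $K$ was arbitrary, the theorem follows. ∎

## 5 Discussion

### 5.1 Applying the Classification

The table gives the optimal competitive ratio, or a bound on it, for several speedup functions. Here $N>1$ and $0<p,f<1$. The constants in $\Theta(\cdot)$ are absolute.

| $s(k)$ | Mean slowdown | Mean flow time |
|---|---|---|
| $k^p$ | $\le\frac{1+p}{1-p}$ | $\le\frac{1+p}{1-p}$ |
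| $k$ | $\Theta(1)$ | $1$ |
| $\min(k,1)$ | $\Theta(1)$ | $\infty$ |
| $\min(k,k^p)$ | $\Theta(N^p)$ | $\infty$ |
| Amdahl's law, $\frac{k}{f+(1-f)k}$ | $\infty$ | $\infty$ |
| $\min\big(k,\frac{k}{f+(1-f)k}\big)$ | $\Theta(s(N))$ | $\infty$ |
| $\ln(1+k)$ | $\infty$ | $\infty$ |
| $k\ln(\mathrm eN/k)$ | $\infty$ | $\infty$ |

In the last row, throughput grows without bound as jobs accumulate. So unbounded throughput is not enough. It must grow at a polynomial rate at every scale.

Fractions of a server are often implemented by time sharing, so that $s(k)=k$ for $k\le1$. Suppose also that a job loses some efficiency on any larger allocation. Then $k_0=1$, and the optimal ratio for mean slowdown is $\Theta(s(N))$. The policy in Appendix A attains this ratio without ever giving a job more than one server. For such systems, parallelism improves the worst-case guarantee by at most a constant factor.

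### 5.2 Limits of the Results

Our hard instances use adversarial arrivals and very large ratios between job sizes. They do not rule out good performance under Poisson arrivals or with bounded size ratios. For $p(s)<1$, we prove a finite ratio but do not determine the best one.

## 6 Conclusion

For jobs of known size with a common concave speedup function, two parameters decide whether constant-competitive online scheduling is possible. They are the elasticity $p(s)$ and the end $k_0$ of the linear range. Elasticity below 1, as in the heSRPT model, suffices for all weights. Otherwise, mean flow time requires a linear speedup function, and the optimal ratio for mean slowdown is within a factor of 32 of $s(N)/s(k_0)$.

## Appendix A. Proof of the Upper Bound in Theorem 2

Let $m=\lceil1/k_0\rceil\le2/k_0$ and $\sigma=\sigma(s)$. Then $s(1/m)\ge1/(2\sigma)$. Moreover, $m\,s(1/m)=s'(0)$ is the largest total work rate of any allocation.

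Put job $j$ in class $i$ if $2^i\le x_j<2^{i+1}$. Order the unfinished jobs by increasing class, and by arrival within a class. The policy gives share $1/m$ to each of the first $m$ jobs, or to every job if fewer are present.

Let $V_i$ and $V_i^*$ be the remaining work in classes at most $i$ under the policy and under an offline schedule. If the policy holds fewer than $m$ such jobs, then $V_i\le m2^{i+1}$. Otherwise it reduces $V_i$ at the largest possible rate, so $V_i-V_i^*$ does not increase. Arrivals leave this difference unchanged. Hence, at all times,
$$V_i\le V_i^*+m2^{i+1}.$$
At most $m$ unfinished jobs of class $i$ have been started. So class $i$ contains at most $m+2^{-i}V_i\le3m+2^{-i}V_i^*$ unfinished jobs.

Let $W_{\rm run}$ be the weight of the running jobs, and $W^*$ the unfinished weight in the offline schedule. Suppose some job is waiting, and let $i_0$ be the largest class of a running job. Then $W_{\rm run}\ge m2^{-i_0-1}$, and all waiting jobs have class at least $i_0$. Their weight is at most
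$$\sum_{i\ge i_0}2^{-i}\big(3m+2^{-i}V_i^*\big)\le12\,W_{\rm run}+\tfrac{16}3W^*.$$
Here we used that an offline job of size $x$ and class $c$ contributes at most $x\sum_{i\ge c}4^{-i}\le16/(3x)$. The policy's unfinished weight is therefore always at most $13W_{\rm run}+\frac{16}3W^*$.

Each job contributes $1/s(1/m)\le2\sigma$ to $\int W_{\rm run}$, and at least 1 to $\int W^*$. So the total slowdown of the policy is at most
$$\Big(26\sigma+\tfrac{16}3\Big)\int W^*\le32\sigma\int W^*.\qquad∎$$

## Appendix B. Proof of Lemma 7

By (1), $\eta\ge\eta(n_0)/n_0>0$ on $[1,n_0]$, while $\inf\eta=0$. So some $n^*>n_0$ has $\eta(n^*)\le\varepsilon/\Gamma$. Again by (1), $\eta\le\varepsilon$ on $[n^*,\Gamma n^*]$.

Let $n=\sup\{u\in[n_0,n^*]:\eta(u)>\varepsilon\}$. This set contains $n_0$. Since $\eta$ is right-continuous, $\eta\le\varepsilon$ on $[n,\Gamma n^*]$, which contains $[n,\Gamma n]$.

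In particular $\eta(n)\le\varepsilon$, so $n$ is a limit from the left of points where $\eta>\varepsilon$. The left derivative of $T$ at $n$ is thus at least $\varepsilon T(n)/n$, and the right derivative is at most this value. Hence $\varepsilon$ is a relative slope at $n$. ∎
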